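# Computing Local Minima of Sparsity-Constrained Non-Negative Matrix Factorization for Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Heiler and Schnörr (*JMLR 7, 2006*) gave an algorithm for non-negative matrix factorization (NMF) under Hoyer's sparsity constraints, with a guarantee of first-order optimality. We strengthen this guarantee to local minimality by means of two deterministic descent methods, which converge from every feasible starting point. Fix the sparsity bounds and let the data matrix lie outside a proper algebraic set. The first method admits arbitrary bounds on both factors. Its limit is a local minimum whenever both limit factors have full rank, and an iteration takes polynomial time for fixed rank. The second method treats bounds on one factor, given by an interval of positive length whose end points avoid finitely many values. Its limit is a local minimum without any rank condition, and an iteration takes time polynomial in the dimensions and the rank. We also show that second-order conditions alone fail to characterize local minima on an open set of data. The number of iterations is not bounded.

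**Keywords:** non-negative matrix factorization, sparsity, reverse-convex constraints, local minima, semi-algebraic optimization

## 1. Introduction

*Non-negative matrix factorization (NMF)* describes data by additive combinations of a few non-negative basis functions (Paatero and Tapper, 1994; Lee and Seung, 1999). To control how localized these functions are, Hoyer (2004) prescribed the ratio of their $\ell_1$- and $\ell_2$-norms. Heiler and Schnörr (2006) relaxed the prescription to an interval and observed that its lower end is a reverse-convex constraint. Global optimization is out of reach, as NMF is strongly NP-hard already for two basis functions (Vandaele, 2026). The natural goal is therefore a local minimum.

The main result of Heiler and Schnörr, their Proposition 10, states that their sparsity-maximization algorithm converges to a point satisfying the first-order necessary conditions, assuming in particular that both factors have full rank. Such a point may be a saddle. Later work on this problem concentrated on faster projections (Potluru et al., 2013; Thom et al., 2015; Ohib et al., 2022). General results of Attouch et al. (2013) and Bolte et al. (2014) give convergence of bounded projected gradient sequences, again to first-order points. Without sparsity constraints, Panageas et al. (2020) give a multiplicative method whose limit is second-order stationary for almost every initialization from which it converges.

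Deciding local minimality is hard in general (Murty and Kabadi, 1987). For semi-algebraic problems the difficulty disappears after a generic linear perturbation in *all* variables (Drusvyatskiy et al., 2016), and under regularity assumptions simple methods then avoid saddles (Davis and Drusvyatskiy, 2022; Davis et al., 2021). Generic NMF data do not provide such a perturbation, because they act only on the product of the factors. Critical points can remain non-isolated and multipliers can vanish. With a lower sparsity bound there are even open sets of data having saddles that satisfy all second-order necessary conditions (Remark 8).

In this work we leave the problem and its bounds unperturbed and prove the following for generic data and every feasible starting point.

- With arbitrary bounds on both factors, a *rotation algorithm* converges, and its limit is a local minimum if both limit factors have full rank. An iteration is polynomial for a fixed number $r$ of basis functions (Theorem 6).
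- With bounds on one factor, subject to Assumption 2 below, a *pair-release algorithm* converges to a local minimum, whatever the rank of the limit. An iteration is polynomial in $r$ as well (Theorem 7).

For non-generic data both algorithms still converge to first-order points (Proposition 4). To our knowledge, no earlier method with polynomial-time iterations was proved to reach local minima under Hoyer's constraints.

**Organization.** Section 2 states the problem and the assumptions. Section 3 studies the dependence of critical points on the data, and Section 4 derives a sufficient condition for local minimality. The algorithms and their convergence proofs follow in Section 5. Section 6 concludes.

**Notation.** The data matrix is $V\in\mathbb R^{m\times n}$ and the factors are $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$. We write $w_k$ for the $k$-th column of $W$ and $h_k^\top$ for the $k$-th row of $H$, and call $(w_k,h_k)$ a *component*. The vector of ones is $e$. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $W^+$ is the pseudoinverse. Running times refer to exact real arithmetic, with roots of univariate polynomials and symmetric eigenvalue decompositions as primitives.

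## 2. The Sparsity-Constrained NMF Problem

### 2.1 Formulation

For $0\ne u\in\mathbb R^p_+$, $p\ge2$, Hoyer's measure is
$$\operatorname{sp}(u)=\frac{\sqrt p-e^\top u/\|u\|}{\sqrt p-1}\in[0,1].$$
Thus $\operatorname{sp}(u)=s$ means $e^\top u=c_{p,s}\|u\|$, where $c_{p,s}=\sqrt p-(\sqrt p-1)s$.

Fix bounds $s_w^{\min}\le s_w^{\max}$ and $s_h^{\min}\le s_h^{\max}$ in $[0,1]$. The bounds $[0,1]$ impose no constraint. Let $\Omega$ be the set of $x=(W,H)\ge0$ such that, for all $k$,
$$e^\top w_k=1,\qquad \operatorname{sp}(w_k)\in[s_w^{\min},s_w^{\max}],\qquad h_k=0\ \text{ or }\ \operatorname{sp}(h_k)\in[s_h^{\min},s_h^{\max}].$$
With $\varphi(x)=WH$, the problem is
$$\min_{x\in\Omega}\ f_V(x)=\tfrac12\|V-\varphi(x)\|^2. \tag{1}$$
We drop the index $V$ when it is fixed.

This is problem (6) of Heiler and Schnörr (2006), with normalized columns and with zero rows admitted so that $\Omega$ is closed. Rescaling $(w_k,h_k)$ to $(\alpha w_k,h_k/\alpha)$ changes neither sparsity nor $f$, so local minima of (1) remain local minima without the normalization. Since $e^\top WHe=\sum_k e^\top h_k$, the sublevel sets of $f$ in $\Omega$ are compact.

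### 2.2 Assumptions

Each of our two theorems uses one of the following assumptions.

1. The limit point of the algorithm satisfies $\operatorname{rank}W=\operatorname{rank}H=r$.
2. The bounds on $H$ are $[0,1]$, and $s_w^{\min}<s_w^{\max}$. Moreover, $c_{m,s}^2$ is not an integer for any $s\in\{s_w^{\min},s_w^{\max}\}\cap(0,1)$.

Assumption 1 is the first of the three standing assumptions of Heiler and Schnörr, imposed only at the limit. Theorem 6 does not need their other two, and so covers Hoyer's equality constraints as well. Assumption 2 excludes $m-2$ values for a bound. Bounds on $H$ alone are handled by transposition.

A statement holds for *generic* $V$ if it holds outside the zero set of a non-zero polynomial in the entries of $V$. This polynomial will depend only on $m,n,r$ and the bounds.

## 3. Critical Points for Generic Data

### 3.1 Semi-Algebraic Sets

We use the following facts (Bochnak et al., 1998).

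- Sets defined by first-order formulas in polynomial inequalities are semi-algebraic.
- A semi-algebraic set with empty interior lies in the zero set of a non-zero polynomial.
- Every semi-algebraic set is a finite union of smooth semi-algebraic manifolds.
- A semi-algebraic family of non-empty sets has a semi-algebraic selection.
- Every point in the closure of a semi-algebraic set is the end point of an analytic arc in the set.

We also need Puiseux's theorem with parameters (Pawłucki, 1984). Let $U$ be an open ball and let $y$ be a bounded semi-algebraic map on $U\times(0,1)$. Then there are an integer $q\ge1$, a ball $U'\subset U$ and $t_0>0$ such that $y(V,t^q)$ extends analytically from $U'\times(0,t_0)$ to $U'\times(-t_0,t_0)$.

### 3.2 Dependence on the Data

The first result is a Sard-type argument of the kind used by Drusvyatskiy et al. (2016). It does not require isolated solutions.

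**Proposition 1** *Let $Z\subset\mathbb R^{m\times n}\times\mathbb R^p$ be semi-algebraic. For generic $V$ and every $z$ with $(V,z)\in Z$, there is a smooth map $V'\mapsto z(V')$ near $V$ with $z(V)=z$ and $(V',z(V'))\in Z$.*

**Proof** Write $Z$ as a finite union of smooth semi-algebraic manifolds and project each to $\mathbb R^{m\times n}$. The critical values form a semi-algebraic set, which has measure zero by Sard's theorem. Over any other $V$ each projection is a submersion, and so has a local section through every point. ■

We call such a map a *section* of $Z$.

**Proposition 2** *Let $\mathcal N$ be a smooth semi-algebraic manifold of pairs $(W,H)$, and let $\xi_V$ be the gradient of $f_V$ on $\mathcal N$. For generic $V$ and every $x\in\mathcal N$ with $\xi_V(x)=0$, there is a constant $C$ such that*
$$\|\varphi(y)-\varphi(x)\|\le C\|\xi_V(y)\|\qquad\text{for all }y\in\mathcal N\text{ near }x.$$

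**Proof** The set of $V$ for which the claim fails is semi-algebraic. Suppose that it contains a ball. On this ball, select semi-algebraically critical points $x(V)$ and points $y(V,t)\in\mathcal N$, $0<t<1$, such that
$$\|y-x\|<t,\qquad\|\xi\|<t\|\Delta\|,\qquad\text{where }\ \xi=\xi_V(y),\quad\Delta=\varphi(y)-\varphi(x).$$
After shrinking the ball and replacing $t$ by $t^q$, the maps $y$ and $\xi$ are analytic in $(V,t)$ near $t=0$, and $y(V,0)=x(V)$.

Let $t^a$ be the highest power of $t$ dividing $\Delta$. Then $t^{a+1}$ divides $\xi$. Put $\Theta=f_V(y)-f_V(x)$. The partial derivatives of $y$ and $x$ are tangent to $\mathcal N$. Hence, for every direction $E$ of the data,
$$\partial_t\Theta=\langle\xi,\partial_ty\rangle,\qquad\partial_E\Theta=-\langle E,\Delta\rangle+\langle\xi,\partial_Ey\rangle.$$
By the first identity and $\Theta(V,0)=0$, the power $t^{a+2}$ divides $\Theta$, and therefore $\partial_E\Theta$. By the second, $t^{a+1}$ divides $\langle E,\Delta\rangle$ for all $E$. This contradicts the choice of $a$. ■

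## 4. Sparsity Constraints and Local Optimality

### 4.1 Faces of the Feasible Set

A *pattern* assigns to each of the $2r$ vectors $w_k,h_k$ a non-empty support and one of four labels. Its *equations* are the normalizations $e^\top w_k=1$, the vanishing of all entries outside the supports, and for each vector $u\in\mathbb R^p$ the equations of its label:

- *flat*: consecutive entries in the support are equal;
- *lower* or *upper*: $(e^\top u)^2=c_{p,s}^2\|u\|^2$, where $s$ is the lower or upper bound;
- *free*: none.

Every $x\in\Omega$ without zero rows has its own pattern, in which each vector receives its true support and the first label of this list that applies. A *face* is the set of points sharing their own pattern.

If $u$ is not flat, the gradient of the quadratic equation, restricted to the support, is not a multiple of $e$. So the equations of a face have independent gradients on it. All other conditions defining the face are open on the solution set of these equations. Consequently there are finitely many faces, and each is a smooth semi-algebraic manifold.

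### 4.2 Optimality Conditions

**Proposition 3** *For generic $V$, let $x$ be a point of a face $\mathcal F$ such that*

*(a) $x$ is a critical point of $f_V|_{\mathcal F}$ with positive semidefinite Hessian, and*

*(b) for some $C$ and $\varepsilon>0$, all $y\in\Omega$ with $\|y-x\|<\varepsilon$ satisfy*
$$f_V(y)\ge f_V(x)-C\|\varphi(y)-\varphi(x)\|^2.$$

*Then $x$ is a local minimum of (1).*

**Proof** The tuples $(V,x,C,\varepsilon)$ with $x\in\mathcal F$ satisfying (a) and (b) form a semi-algebraic set. Take a section $x(\cdot),C(\cdot),\varepsilon(\cdot)$ through the given tuple, defined on a ball $U$ centered at $V$. Put $X=\varphi\circ x(\cdot)$, with derivative $DX$.

Let $V'$ and $V_\tau=V'+\tau E$ lie in $U$. Since $x(V_\tau)$ is critical for $f_{V_\tau}|_{\mathcal F}$, we have $\langle X(V_\tau)-V_\tau,DX(V_\tau)E\rangle=0$. Therefore
$$\frac{d}{d\tau}f_{V'}(x(V_\tau))=\tau\,\langle E,DX(V_\tau)E\rangle. \tag{2}$$
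Differentiating at $\tau=0$ and using (a) at $V'$ gives $\langle E,DX(V')E\rangle\ge0$ for all $V'\in U$ and all $E$. Integrating (2) along rays from $V$ then yields
$$f_V(x(V'))\ge f_V(x)\qquad\text{for all }V'\in U. \tag{3}$$

Fix $K>\max(C,0)$. The map $V'\mapsto V'+KX(V')$ has an invertible derivative at $V$. So for every $y\in\Omega$ near $x$ there is $V'$ near $V$ with
$$V'-V=K\Delta,\qquad\Delta=\varphi(y)-X(V').$$
For $y$ close enough to $x$ we have $C(V')<K$ and $\|y-x(V')\|<\varepsilon(V')$. Condition (b) at $V'$ now gives
$$f_V(y)-f_V(x(V'))=f_{V'}(y)-f_{V'}(x(V'))+\langle V'-V,\Delta\rangle\ge(K-C(V'))\|\Delta\|^2\ge0.$$
Together with (3), this proves the claim. ■

## 5. Algorithms

The two algorithms share an outer scheme, described in Section 5.1. They differ in the candidates that they offer to it.

### 5.1 Projected Descent with Candidates

Let $x^1\in\Omega$. Choose $b\ge1$ such that $\|x\|\le b$ whenever $x\in\Omega$ and $f(x)\le f(x^1)$. Choose $L>0$ such that, on the ball of radius $7b$, the gradient $\nabla f$ is bounded by $L$ and is $(L/2)$-Lipschitz. Put
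$$\hat f_z(y)=f(z)+\langle\nabla f(z),y-z\rangle+\tfrac L2\|y-z\|^2.$$
On that ball,
$$f(y)+\tfrac L4\|y-z\|^2\le\hat f_z(y)\le f(y)+L\|y-z\|^2. \tag{4}$$

Let $P(z)$ be a minimizer of $\hat f_z$ over $\Omega$, that is, a projection of $z-\nabla f(z)/L$. The point $z$ need not be feasible. If $\|z\|\le2b$, the projected point has norm at most $3b$ and distance at most $4b$ from $\Omega$. Hence $\|P(z)\|\le7b$.

---

**Algorithm 5.1** Outer scheme.

1. **for** $\nu=1,2,\dots$ **do**
2. $\quad y^\nu\leftarrow P(x^\nu)$, $\ \rho_\nu\leftarrow\|y^\nu-x^\nu\|$
3. $\quad t_\nu\leftarrow$ reciprocal of the largest power of two dividing $\nu$
4. $\quad$ form finitely many *candidates* $P(z)$ with $\|z\|\le2b$
5. $\quad x^{\nu+1}\leftarrow$ minimizer of $f(y)+L\rho_\nu\|y-y^\nu\|$ among $y^\nu$ and the candidates, preferring $y^\nu$ in a tie

---

Each step size $t\in\{1,\frac12,\frac14,\dots\}$ occurs infinitely often. We say that $x$ *resists* a point $z$ if
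$$f(y)+L\|y-z\|^2\ge f(x)\qquad\text{for all }y\in\Omega.$$

The convergence argument in the next proposition follows Attouch et al. (2013) and Bolte et al. (2014). Line 5 enforces the descent condition of Absil et al. (2005).

**Proposition 4** *For all data and all bounds, Algorithm 5.1 produces feasible iterates with non-increasing objective values, and $x^\nu$ and $y^\nu$ converge to a common limit $x$. Moreover:*

*(a) $\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\ge0$ for all $y\in\Omega$. If $H$ has no zero row and both sparsity intervals have positive length, $x$ satisfies the first-order conditions (27) of Heiler and Schnörr (2006).*

*(b) Suppose that $z^\nu\to z$ along a subsequence, $\|z^\nu\|\le2b$, and iteration $\nu$ has a candidate of value at most $\min_\Omega\hat f_{z^\nu}$. Then $x$ resists $z$. In particular, this applies if $P(z^\nu)$ is a candidate.*

**Proof** Put $\eta_\nu=\|x^{\nu+1}-y^\nu\|$. By (4) and line 5,
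$$f(x^{\nu+1})+L\rho_\nu\eta_\nu\le f(y^\nu)\le f(x^\nu)-\tfrac L4\rho_\nu^2. \tag{5}$$
So the iterates are bounded, $\rho_\nu\to0$, and the values decrease to some $f_\infty$. Let $\varepsilon_\nu=f(y^\nu)-f_\infty$. If some $\varepsilon_\nu$ vanishes, the sequence is constant from then on. Assume that none does.

By optimality of $y^\nu$, the sum of $f$ and the indicator function of $\Omega$ has a subgradient of norm at most $\frac32L\rho_\nu$ at $y^\nu$. This sum is semi-algebraic, and it is constant on the compact set of cluster points. The uniform Kurdyka–Łojasiewicz inequality (Bolte et al., 2014, Lemma 6) therefore provides a concave increasing function $\chi\ge0$ with $\chi'(\varepsilon_\nu)\cdot\frac32L\rho_\nu\ge1$ for large $\nu$. With (5),
$$\chi(\varepsilon_\nu)-\chi(\varepsilon_{\nu+1})\ge\tfrac23\eta_\nu+\frac{\rho_{\nu+1}^2}{6\rho_\nu}\ge\tfrac23\eta_\nu+\tfrac16(2\rho_{\nu+1}-\rho_\nu).$$
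Summation gives $\sum_\nu(\rho_\nu+\eta_\nu)<\infty$, which proves convergence.

(a) The inequality is the limit of $\hat f_{x^\nu}(y^\nu)\le\hat f_{x^\nu}(y)$. It gives $f(y)\ge f(x)-O(\|y-x\|^2)$ for feasible $y$ near $x$, and by rescaling this holds without the normalization too. So $f$ has non-negative derivative along every feasible segment from $x$.

Consider one of the $2r$ vectors, say $u$. If its lower bound is zero or inactive, its feasible set is locally the convex set given by the remaining constraints, and the multiplier zero suffices. Otherwise its upper bound is inactive, and its lower bound reads $\ell(u')\ge0$ for the convex function $\ell(u')=\|u'\|-e^\top u'/c_{p,s}$. The polyhedron $\{u'\ge0:\langle\nabla\ell(u),u'-u\rangle\ge0\}$ is then feasible near $u$, and Farkas' lemma supplies the multiplier.

(b) It suffices to consider $y\in\Omega$ with $f(y)<f(x)$, so that $\|y\|\le b$. By line 5 and (4),
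$$f(x)\le f(x^{\nu+1})\le f(y)+L\|y-z^\nu\|^2+8bL\rho_\nu.$$
Pass to the limit. ■

Computing $P$ splits into $2r$ projections of single vectors. Their structure is essentially known (Hoyer, 2004; Potluru et al., 2013; Thom et al., 2015). We record it in a form that includes ties.

**Proposition 5** *Let $\mathcal K\subset\mathbb R^p$ be the feasible set of one vector $w_k$ or $h_k$, and let $y_1\ge\dots\ge y_p$. For some $q,\alpha,\beta,\gamma$, a point of $\mathcal K$ nearest to $y$ is*
$$u_1=\alpha y_1+\beta+\gamma,\qquad u_i=\alpha y_i+\beta\ \ (1<i\le q),\qquad u_i=0\ \ (i>q).$$

**Proof** The set $\mathcal K$ is invariant under permutations, so some nearest point $u$ is decreasing. Let its support be $\{1,\dots,q\}$. If $u$ is zero or flat, we are done.

Otherwise, $u$ maximizes $y^\top u$ among non-negative vectors with this support and the same $\ell_1$- and $\ell_2$-norms. Hence $y=\alpha'u+\beta'e$ on the support. If $\alpha'\ne0$, solve for $u$. If $\alpha'=0$, then $y$ is constant on the support, and we may replace $u$ by the vector $(\beta+\gamma,\beta,\dots,\beta)$, $\beta,\gamma\ge0$, with the same two norms. ■

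Thus $P$ is computable in polynomial time, by solving a polynomial problem in three variables for each vector and each $q$.

Both algorithms use the following construction. Given equations $\psi_i=0$ whose gradients are independent at $y$, let $\lambda$ minimize $\|\nabla f(y)-\sum_i\lambda_i\nabla\psi_i(y)\|$, and put
$$M=\nabla^2f(y)-\sum_i\lambda_i\nabla^2\psi_i(y). \tag{6}$$
The form $M$ and the common null space of the gradients depend continuously on $y$. Systems with dependent gradients, and eigenvalue problems on the zero space, are skipped.

### 5.2 Sparsity Constraints on Both Factors

#### 5.2.1 Rotation Algorithm (RA)

Replacing $(W,H)$ by $(WS,S^{-1}H)$ preserves the product. This freedom is traditionally called rotation (Paatero and Tapper, 1994), and Lu et al. (2026) use it to move singular value factors toward the non-negative orthant. We optimize over rotations *jointly* with a projected gradient step. The rotated point is allowed to violate the constraints.

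At $y^\nu=(W,H)$, the RA forms two kinds of candidates.

- **Curvature steps.** Consider every pattern in which each support consists of some number of largest entries of the corresponding vector of $y^\nu$. For its equations, let $d$ be a unit vector minimizing $M(d,d)$ on the null space of the gradients. Offer $P(y^\nu+t_\nu d)$.
- **Rotation step.** With $z_S=(WS,S^{-1}H)$, solve
$$\min\ \hat f_{z_S}(y)\qquad\text{s.t.}\quad y\in\Omega,\quad\|S-I\|\le\tfrac12, \tag{7}$$
and offer the optimal $y$. Note that $\|z_S\|\le2b$.

#### 5.2.2 Convergence Properties

**Theorem 6** *Fix $m,n,r$ and arbitrary sparsity bounds. For generic $V$ and every $x^1\in\Omega$, the RA converges, and its limit is a local minimum of (1) whenever it satisfies Assumption 1. An iteration takes $(r(m+n))^{O(r^2)}$ operations.*

**Proof** Convergence is Proposition 4. Let $x=(W,H)$ be a limit of full rank and let $\mathcal F$ be its face. We verify the two conditions of Proposition 3.

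*Condition (a).* By Proposition 4(a), $x$ is critical on $\mathcal F$. So at $x$ the form (6), restricted to the tangent space, is the Hessian of $f|_{\mathcal F}$. Suppose that its least eigenvalue $\lambda_{\min}$ is negative.

For large $\nu$, the pattern of $x$ is among those examined. Fix a step size $t$, and pass to a subsequence on which $t_\nu=t$ and the computed directions converge. The limit $d$ is a unit tangent vector with $M(d,d)=\lambda_{\min}$, and $x$ resists $x+td$. But there is $y\in\mathcal F$ with $y=x+td+O(t^2)$, uniformly in $d$. For small $t$,
$$f(y)+L\|y-x-td\|^2=f(x)+\tfrac12\lambda_{\min}t^2+O(t^3)<f(x),$$
a contradiction.

*Condition (b).* By (4), (7) and Proposition 4(b), $x$ resists $(WS,S^{-1}H)$ whenever $\|S-I\|\le\frac12$. Let $y=(W',H')\in\Omega$ be near $x$, and put $\Delta=W'H'-WH$ and $S=W^+W'$. By Assumption 1, $S$ is near $I$ and $H'$ has a bounded right inverse $H'^+$. Direct multiplication gives
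$$W'-WS=(I-WW^+)\,\Delta\,H'^+,\qquad H'-S^{-1}H=S^{-1}W^+\Delta.$$
Thus $y$ is within $O(\|\Delta\|)$ of a point that $x$ resists. This is (b).

*Running time.* There are at most $(16mn)^r$ curvature steps. For (7) we reduce to $O(r^2)$ real variables, an idea used for exact NMF by Arora et al. (2012) and Moitra (2016).

Let $(W,H)$ now denote the current point, put $R=V-WH$, and introduce $S'$ with $SS'=I$. For fixed $S$, an optimal $y$ is a projection of
$$\bigl(WS+RH^\top S'^\top/L,\ \ S'H+S^\top W^\top R/L\bigr),$$
which is linear in $(S,S')$. The orderings of the entries in its $2r$ vectors are determined by the signs of $O(r(m^2+n^2))$ linear forms in $2r^2$ variables. Enumerate the realizable sign vectors and all support sizes.

For each choice, substituting the formula of Proposition 5 into (7) gives a polynomial problem of bounded degree, with $2r^2+6r$ variables and $O(r(m+n))$ constraints. Every feasible point of such a problem is feasible for (7), and one of the problems contains an optimum of (7). For $s$ polynomials of bounded degree in $k$ variables, enumeration of sign vectors and global minimization both take $s^{O(k)}$ operations (Basu et al., 2006, Chapters 13 and 14). The bound follows. ■

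### 5.3 Sparsity Constraints on One Factor

Under Assumption 2, the rotation step can be replaced by polynomially many eigenvalue problems, and no rank condition is needed.

We work inside the affine space given by $e^\top w_k=1$, and all directions and gradients refer to this space. The set $\Omega$ is described by inequalities $\psi_i\ge0$ of two kinds. The first are the entries of $W$ and $H$. The second are, for each column and each bound $s\in(0,1)$, the *sparsity constraints*
$$\tfrac\kappa2\bigl(\|w_k\|^2-a\bigr)\ge0,\qquad a=c_{m,s}^{-2},$$
with $\kappa=1$ for the lower bound and $\kappa=-1$ for the upper bound.

At most one sparsity constraint is active for each column. A flat column with $q$ non-zero entries has squared norm $1/q\ne a$. Therefore the gradients of the active constraints are independent at every point of $\Omega$.

At a given point, write $\ell_i(d)=\langle\nabla\psi_i,d\rangle$. For a set $A$ of constraints, put $T(A)=\{d:\ell_i(d)=0\text{ for }i\in A\}$.

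#### 5.3.1 Pair-Release Algorithm (PRA)

The PRA guesses the active set, releases at most two constraints, and searches for a direction of low curvature.

- **Active sets.** Sort the constraints by their values at $y^\nu$. For each initial segment $A$ of this list, including the empty one, form $M$ as in (6).
- **Pair steps.** For all constraints $i,j$, possibly equal or outside $A$, and each $\sigma\in\{-1,0,1\}$, solve
$$\min\ M(d,d)-\sigma t_\nu^2\,\ell_i(d)\ell_j(d)\qquad\text{s.t.}\quad d\in T(A\setminus\{i,j\}),\quad\|d\|=1. \tag{8}$$
Offer $P(y^\nu+t_\nu d)$ and $P(y^\nu-t_\nu d)$.

The choice $\sigma=0$ finds negative curvature. The choices $\sigma=\pm1$ select particular directions in the kernel of $M$, along which we will find third-order descent. Searching the kernel of the Hessian for such descent is an idea of Anandkumar and Ge (2016) in the unconstrained case.

#### 5.3.2 Convergence Properties

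**Theorem 7** *Let Assumption 2 hold. For generic $V$ and every $x^1\in\Omega$, the PRA converges to a local minimum of (1). With $N=r(m+n)$, an iteration consists of $O(N^3)$ symmetric eigenvalue problems of order at most $N$ and $O(N^3)$ evaluations of $P$.*

**Proof** The count is immediate. Let $x$ be the limit and $A$ its active set. We use Propositions 1 and 2 for finitely many sets and manifolds, indexed by sets of constraints, and take $V$ generic for all of them.

*Preliminaries.* By Proposition 4(a), $x$ is a Karush–Kuhn–Tucker (KKT) point, with unique multipliers $\lambda_i\ge0$. Put
$$A_+=\{i:\lambda_i>0\},\qquad D=A\setminus A_+,\qquad F=T(A),\qquad T=T(A_+).$$
The critical cone is $\mathcal C=\{d\in T:\ell_i(d)\ge0\text{ for }i\in D\}$. A direction $d$ *releases* $i\in D$ if $\ell_i(d)\neq0$.

Let $R=V-\varphi(x)$ and let $J$ be the derivative of $\varphi$ at $x$. When discussing one component $(w,h)$, we write $(u,v)$ for the corresponding part of a direction, $I$ for the support of $w$, and $\mu$ for the multiplier of its active sparsity constraint. If there is no such constraint, $\mu=0$.

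The Hessian of the Lagrangian is $M(d,d')=\langle Jd,Jd'\rangle+Q(d,d')$, where $Q$ is the sum over the components of
$$Q_k\bigl((u,v),(u',v')\bigr)=-u^\top Rv'-u'^\top Rv-\kappa\mu\,u^\top u'. \tag{9}$$
Complementarity gives $w_k^\top Rh_k=0$. Hence, for $y=(W',H')$,
$$f(y)-f(x)=\sum_kg_k(y)+\tfrac12\|\varphi(y)-\varphi(x)\|^2,\qquad g_k(y)=-w_k'^\top Rh_k'. \tag{10}$$
By the KKT equations, $g_k(y)=\sum_i\lambda_i\psi_i(y)+\frac12Q_k(y-x,y-x)$, where $i$ runs over the constraints of component $k$.

For a component with an active sparsity constraint, $w$ is not flat. Choose $\omega$ supported on $I$ with $e^\top\omega=0$ and $w^\top\omega=1$, and put
$$\theta(v)=-\omega^\top Rv.$$
For small $u$, let $\tilde u$ be the small solution of $\tilde u+\frac12\|\tilde u\|^2\omega=u$. Define $\Phi(d)$ to be $x+d$, with $u$ replaced by $\tilde u$ in all such components.

The map $\Phi$ is smooth, $\Phi(d)=x+d+O(\|d\|^2)$, and $\psi_i(\Phi(d))=\ell_i(d)$ for $i\in A$. In particular, $\Phi(d)$ is feasible for small $d\in\mathcal C$. For $d\in T$ we obtain
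$$f(\Phi(d))=f(x)+\tfrac12M(d,d)+\Gamma(d)+O(\|d\|^4) \tag{11}$$
with a cubic form $\Gamma$, and
$$g_k(\Phi(d))=-u^\top Rv-\tfrac12\|\tilde u\|^2\bigl(\theta(v)+\kappa\mu\bigr). \tag{12}$$
The last term of (12) is absent if no sparsity constraint is active.

For large $\nu$, the set $A$ is one of the initial segments. By continuity and Proposition 4(b), for every step size $t$ and all $i,j,\sigma$, problem (8) at $x$ has a solution $d$ such that $x$ resists both $x+td$ and $x-td$. We call $d$ and $-d$ *tested*. If a tested $d$ lies in $\mathcal C$ and $t$ is small, comparison with $\Phi(td)$ gives
$$\tfrac12M(d,d)+t\,\Gamma(d)\ge-Ct^2, \tag{13}$$
where $C$ is independent of $d$ and $t$.

*Step 1: $M(d,d)\ge0$ for every $d\in\mathcal C$ releasing at most two constraints.*

Otherwise, take a counterexample whose set $U$ of released constraints is minimal. Let $d'$ be tested with $\sigma=0$ on $T(A\setminus U)$. If $U$ is empty, take for $i=j$ an inactive constraint. Then $M(d',d')$ is the least eigenvalue on that space, and it is negative.

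If $|U|\le1$, one of $\pm d'$ lies in $\mathcal C$. If $U=\{i,j\}$, minimality shows that $M$ is positive semidefinite on each of the hyperplanes $\ell_i=0$ and $\ell_j=0$ of $T(A\setminus U)$. So $M$ has exactly one negative eigenvalue on $T(A\setminus U)$, and the set $\{M<0\}$ consists of two opposite convex cones. The product $\ell_i\ell_j$ has no zero on this set and is positive at the counterexample. Again one of $\pm d'$ lies in $\mathcal C$. For small $t$ this contradicts (13).

*Step 2: $M(d,d)\ge0$ for every $d\in\mathcal C$.*

Take a section through $x$ of the KKT points with the same sets $A$ and $A_+$. Its multipliers are smooth, since the active gradients are independent. Let $\dot x$ be its derivative in a direction $E$ of the data. Differentiating the KKT equations gives
$$\dot x\in F,\qquad M(\dot x,d)=\langle E,Jd\rangle\quad\text{for all }d\in T. \tag{14}$$
Call $d\in T$ *soft* if $Q(d,F)=0$. We note three consequences of (14).

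(i) If $d\in T$ and $M(d,F)=0$, then $Jd=0$, because $E$ is arbitrary. Hence $d$ is soft.

(ii) If $d$ is soft, take $E=Jd$ and put $\tilde d=d-\dot x$. Then $M(\tilde d,\cdot)=Q(d,\cdot)$ on $T$, and $J\tilde d=0$ by (i).

(iii) If $d\in F$ is soft, then $Q(d,T)=0$. Indeed, $\tilde d\in F$ and $M(\tilde d,\tilde d)=0$. By Step 1, $M$ is positive semidefinite on $F$ and on each $T(A\setminus\{i\})$, $i\in D$. So $M(\tilde d,\cdot)$ vanishes on these spaces, and they span $T$.

For $i\in D$, let $d^i$ minimize $M(d,d)$ on $\{d\in T(A\setminus\{i\}):\ell_i(d)=1\}$. The minimum exists by semidefiniteness, and $M(d^i,F)=0$. Put $G_{ij}=M(d^i,d^j)$. Every $d\in T$ has the form $d_F+\sum_{i\in D}\ell_i(d)d^i$ with $d_F\in F$, and
$$M(d,d)=M(d_F,d_F)+\sum_{i,j\in D}G_{ij}\,\ell_i(d)\ell_j(d). \tag{15}$$
It remains to show that $G$ is copositive, that is, non-negative on non-negative vectors. By Step 1, its principal submatrices of order at most two are.

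Let $\delta^i$ be the part of $d^i$ in the component containing constraint $i$. The space $F$ is a product over the $2r$ vectors, and $Q$ is a sum over the components. So $\delta^i$ is soft, and $d^i-\delta^i$ is soft and lies in $F$. By (i) and (iii), $G_{ij}=Q(\delta^i,\delta^j)$. Thus $G$ is block diagonal with respect to the components.

Fix a component, and split its part of $D$ into the constraints $D_w$ on $w$ and $D_h$ on $h$.

- If $(u,v)$ is a combination of the $\delta^i$, $i\in D_w$, then $(0,v)\in F$. Softness gives $u^\top Rv=0$, so the value of $Q$ at $(u,v)$ is $-\kappa\mu\|u\|^2$.
- If $(u,v)$ is a combination of the $\delta^j$, $j\in D_h$, then $(u,0)\in F$. Softness gives $u^\top Rv=-\kappa\mu\|u\|^2$, so the value of $Q$ is $+\kappa\mu\|u\|^2$.

Hence, of the two diagonal blocks of $G$ indexed by $D_w$ and $D_h$, one is positive and the other negative semidefinite. The latter has a non-negative diagonal and therefore vanishes. Copositivity in order two now forces
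$$G_{ij}\ge0\qquad(i\in D_w,\ j\in D_h). \tag{16}$$
So $G$ is the sum of a positive semidefinite and a non-negative matrix, and is copositive.

*Step 3: Consider a component with an active lower bound and $\mu=0$. There are no soft directions $(\hat u,0),(0,\hat v)\in\mathcal C$ in this component with*
$$\hat u\ne0,\qquad w^\top\hat u=0,\qquad\hat u^\top R\hat v=0,\qquad\theta(\hat v)>0. \tag{17}$$

Suppose that there are. Since $\mu=0$, a direction $(u,v)$ in this component is soft exactly when $(u,0)$ and $(0,v)$ are. By (iii), we may therefore take $\delta^i=(u^i,0)$ for $i\in D_w$ and $\delta^j=(0,v^j)$ for $j\in D_h$ without changing $G$. Both diagonal blocks vanish. Write
$$\hat u=u^0+\sum_{i\in D_w}\alpha_iu^i,\qquad\hat v=v^0+\sum_{j\in D_h}\beta_jv^j,$$
with $\alpha_i,\beta_j\ge0$, where $(u^0,0)$ and $(0,v^0)$ are soft and lie in $F$. As $\mu=0$, we have $(\omega,0)\in T$, and (iii) gives $\theta(v^0)=0$. So we can fix $j$ with $\beta_j>0$ and $\theta(v^j)>0$.

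We claim that there are an entry constraint $i$ of $w$ and a sign $\sigma$ with the following properties. The form $M$ is positive semidefinite on $T'=T(A\setminus\{i,j\})\subset T$, and its kernel on $T'$ contains a vector with $\sigma\ell_i\ell_j>0$. Moreover, $\sigma=1$ if $i\in D$.

First suppose that some $\alpha_i$ is positive. Then $i$ is an entry constraint, because $w^\top\hat u=0$. From
$$0=-\hat u^\top R\hat v=\sum_{i',j'}G_{i'j'}\alpha_{i'}\beta_{j'}$$
and (16) we get $G_{ij}=0$. By (15), the claim holds with $\sigma=1$ and the vector $d^i+d^j$.

Otherwise $\hat u=u^0$. Choose $i\in I$ with $\hat u_i\ne0$, and let $\sigma$ be the sign of $\hat u_i$. Then $T'=T(A\setminus\{j\})$, and $d^j$ lies in the kernel.

Put $v^*=v^j/\theta(v^j)$. Softness says that $Rv^*$, restricted to $I$, is a combination of $w$ and $e$. Pairing with $\omega$ shows that $Rv^*+w$ is constant on $I$. Apply Proposition 1 to the KKT points with the sets $A,A_+$ *together with* a vector $v^*$ that has this property and is supported on $\operatorname{supp}h\cup\{j\}$. The resulting section also satisfies (14).

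Use this section in (ii) with $d=(\hat u,0)$. Then $\dot R=E-J\dot x=J\tilde d=0$. Along the section, $R^\top w$ vanishes on $\operatorname{supp}h\cup\{j\}$, so $\dot w^\top R\dot v^*=0$. Also, $R\dot v^*+\dot w$ is constant on $I$, while $\dot w$ is supported on $I$ and $e^\top\dot w=0$. Therefore
$$0=\dot w^\top(R\dot v^*+\dot w)=\|\dot w\|^2.$$
So the $w$-part of $\tilde d\in F$ is still $\hat u$, and $M(\tilde d,T)=0$ by (ii) and (iii). For large $\beta$, the vector $d^j+\beta\tilde d$ proves the claim.

Now let $d_t$ be tested for $i,j,\sigma$ and step size $t$. Compare it in (8) with the normalized kernel vector of the claim. This shows that $\sigma\ell_i(d_t)\ell_j(d_t)$ is bounded below by a positive constant, and that $0\le M(d_t,d_t)\le t^2$. Choose the sign of $d_t$ so that $\ell_j(d_t)>0$. Then $d_t\in\mathcal C$.

Let $d_0$ be a cluster point of $d_t$ as $t\to0$. By (13), $\Gamma(d_0)\ge0$. Furthermore, $d_0$ lies in the kernel of $M$ on $T'$, so by (i) it is soft and $Jd_0=0$. The last term of (10) is thus $O(\tau^4)$ at $y=\Phi(\tau d_0)$, and we can read $\Gamma(d_0)$ off (12).

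In every other component, the part $(u,v)$ of $d_0$ is soft and lies in $F$. Pairing it with $(0,v)$ and $(u,0)$ gives $u^\top Rv=0$ and $\mu u=0$. If a sparsity constraint is active with $\mu=0$, then also $\theta(v)=0$ by (iii). So (12) vanishes for these components.

In the given component, $u^\top Rv=0$ because $Q(d_0,d_0)=0$. Moreover, $u\ne0$ because $\ell_i(d_0)\neq0$, and $\theta(v)=\ell_j(d_0)\theta(v^j)>0$. Hence
$$\Gamma(d_0)=-\tfrac12\|u\|^2\theta(v)<0,$$
a contradiction.

*Step 4: $x$ is a local minimum.*

Suppose not. Then $x$ is the end point of an analytic arc in $\Omega$ on which $f<f(x)$. So there is an integer $q\ge1$ such that, for every $K>0$, the minimum of $f(y)+K\|y-x\|^{2q}$ over $\Omega$ is less than $f(x)$. Let $y$ be a minimizer, and put
$$\tau=\|y-x\|,\qquad\varepsilon=f(x)-f(y)>K\tau^{2q},\qquad\gamma=\varepsilon/\tau.$$
We let $K\to\infty$ along a sequence, so that $\tau\to0$, and pass to subsequences freely.

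By Step 2 and the second-order sufficient condition (Nocedal and Wright, 2006, Theorem 12.6), $x$ is a local minimum of $f+\eta\|\cdot-x\|^2$ on $\Omega$ for every $\eta>0$. Hence $\varepsilon=o(\tau^2)$, which gives $\gamma\to0$ and $\gamma^2=o(\varepsilon)$.

The gradient of the penalty at $y$ has norm at most $2q\gamma$. So $y$ satisfies the KKT equations of $f$ up to $O(\gamma)$, with non-negative multipliers that converge to those of $x$. We may assume that the active set $A'$ of $y$ is constant. Then $A_+\subset A'\subset A$.

Apply Proposition 2 to the manifold on which the constraints in $A'$ vanish and have independent gradients. It contains $y$, and it contains $x$ as a critical point. We obtain $\|\varphi(y)-\varphi(x)\|=O(\gamma)$. By (10), $y$ therefore satisfies the KKT equations of $\sum_kg_k$ up to $O(\gamma)$ as well. Also by (10), some fixed component has $g_k(y)\le-\varepsilon/r$. Thus
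$$g_k(y)<0,\qquad\gamma^2=o(|g_k(y)|). \tag{18}$$

Write this component of $y$ as $(w+u,h')$. Let $\mu'\ge0$ be the multiplier of its sparsity constraint at $y$, taken to be zero if none is active. Let $\mathcal U$ be the space of vectors in $\mathbb R^m$ that have zero sum and vanish at the entries of $w$ listed in $A'$. Let $\mathcal V$ be the space of vectors in $\mathbb R^n$ that vanish at the entries of $h$ listed in $A'$. With the orthogonal projections onto these spaces, put
$$B=\Pi_{\mathcal U}R\,\Pi_{\mathcal V},\qquad p=\Pi_{\mathcal U}w.$$
We have $u\in\mathcal U$ and $h'\in\mathcal V$. Since $A_+\subset A'$, also $\Pi_{\mathcal V}R^\top w=0$. Projecting the approximate KKT equations gives
$$B^\top u=O(\gamma),\qquad Bh'=-\kappa\mu'(p+u)+O(\gamma),\qquad g_k(y)=-u^\top Bh'. \tag{19}$$

Split $u=u_0+u_1$ with $u_0\in\ker B^\top$ and $u_1\in\operatorname{range}B$. Then $u_1=O(\gamma)$, and
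$$g_k(y)=\kappa\mu'\,u_1^\top p+O(\gamma^2).$$
By (18), $\gamma=o(\mu')$. In particular, the sparsity constraint is active at both $y$ and $x$, so $w^\top u=-\frac12\|u\|^2$.

Dividing the second relation in (19) by $\mu'$ gives $Bh'/\mu'\to-\kappa p$. The cone $B(\mathcal V\cap\mathbb R^n_+)$ is finitely generated and hence closed. So there is $\hat v\in\mathcal V$ with
$$\hat v\ge0,\qquad B\hat v=-\kappa p.$$
It follows that $p\in\operatorname{range}B$ and $u_1^\top p=u^\top w$. Therefore
$$g_k(y)=-\tfrac12\kappa\mu'\|u\|^2+O(\gamma^2).$$
By (18), $\kappa=1$. As $\mu'$ is bounded, also $\gamma=o(\|u\|)$, and so $\|u_0\|/\|u\|\to1$. Projecting the second relation in (19) onto $\ker B^\top$ gives $\mu'u_0=O(\gamma)$. Hence $\mu'\to0$, that is, $\mu=0$.

Let $\hat u\in\mathcal U$ be a cluster point of $u/\|u\|$. It satisfies $B^\top\hat u=0$ and $w^\top\hat u=0$, and it is non-negative outside $I$. So $(\hat u,0)$ is a soft element of $\mathcal C$, and $\hat u^\top R\hat v=0$.

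Finally, $u'^\top R\hat v=-u'^\top w$ for all $u'\in\mathcal U$. Thus $(0,\hat v)$ is a soft element of $\mathcal C$, and $\theta(\hat v)=\omega^\top w=1$. This is (17), which Step 3 excludes. ■

**Remark 8** *The situation (17) occurs for an open set of data, so second-order conditions cannot replace Step 3.*

*Take $m=3$, $n=1$, $r=2$, and only a lower bound on $W$, with $\frac13<a<\frac12$. The circle $\|w\|^2=a$ then lies in the interior of the simplex. Let $V$ be any positive vector with $\operatorname{sp}(V)<s_w^{\min}$, and let $wh$ be its best feasible approximation by one component. Then $h>0$ and $R\neq0$. The KKT conditions show that $w$ lies on the circle and that*
$$-Rh=\mu(w-ae),\qquad\mu>0.$$

*The point with components $(w,h)$ and $(w,0)$ is a KKT point for $r=2$. Its critical directions satisfy $w^\top u_1=0$, $w^\top u_2\ge0$ and $v_2\ge0$. By (9), the value of $M$ on such a direction is the value of the one-component Hessian at $(u_1,v_1+v_2)$, plus $2(\mu/h)(w^\top u_2)v_2$. Both terms are non-negative, so $M\ge0$ on the whole critical cone.*

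*However, every other point $w'$ of the circle has*
$$w'^\top R=\frac{\mu}{2h}\|w'-w\|^2>0.$$
*Replacing the second component by $(w',\eta)$, with $w'$ near $w$ and small $\eta>0$, decreases $f$. The point is therefore not a local minimum.*

**Remark 9** *None of our proofs uses Proposition 10 of Heiler and Schnörr (2006). The argument given there appeals to convexity of $\operatorname{sp}$. This function is only quasi-convex, as it is constant along rays without being constant. We make no claim about the sparsity-maximization algorithm itself.*

## 6. Conclusion

For generic data, the first-order guarantee for sparsity-constrained NMF can be replaced by convergence to a local minimum, from every feasible starting point and without perturbing the bounds. With bounds on both factors, this requires a limit of full rank and a search over rotations that is polynomial for fixed $r$. With bounds on one factor that satisfy Assumption 2, it suffices to release two constraints at a time, and the rank of the limit plays no role.

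The results are asymptotic. We have not bounded the number of iterations or tested the algorithms numerically, and the exceptional set may contain structured data. For bounds on both factors, we leave open the case of rank-deficient limits and the existence of a method whose iterations are polynomial in $r$.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. In *Proc. of COLT*, 2016.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proc. of STOC*, 2012.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Programming*, 137:91–129, 2013.

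S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Programming*, 146:459–494, 2014.

D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 22:561–606, 2022.

D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1):513–534, 2016.

M. Heiler and C. Schnörr. Learning sparse representations by non-negative matrix factorization and sequential cone programming. *J. of Mach. Learning Res.*, 7:1385–1407, 2006.

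P. O. Hoyer. Non-negative matrix factorization with sparseness constraints. *J. of Mach. Learning Res.*, 5:1457–1469, 2004.

D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401:788–791, 1999.

Q. Lu, T. Monsoor, E. Ebrahimzadeh, K. Sharma, and V. Roychowdhury. An exterior method for nonnegative matrix factorization. arXiv:2605.19325, 2026.

A. Moitra. An almost optimal algorithm for computing nonnegative rank. *SIAM J. Comput.*, 45(1):156–173, 2016.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming*, 39:117–129, 1987.

J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 2nd edition, 2006.

R. Ohib, N. Gillis, N. Dalmasso, S. Shah, V. K. Potluru, and S. Plis. Explicit group sparse projection with applications to deep learning and NMF. *Trans. on Mach. Learning Res.*, 2022.

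P. Paatero and U. Tapper. Positive matrix factorization: A non-negative factor model with optimal utilization of error estimates of data values. *Environmetrics*, 5:111–126, 1994.

I. Panageas, S. Skoulakis, A. Varvitsiotis, and X. Wang. Convergence to second-order stationarity for non-negative matrix factorization: Provably and concurrently. arXiv:2002.11323, 2020.

W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32:555–560, 1984.

V. K. Potluru, S. M. Plis, J. Le Roux, B. A. Pearlmutter, V. D. Calhoun, and T. P. Hayes. Block coordinate descent for sparse NMF. arXiv:1301.3527, 2013.

M. Thom, M. Rapp, and G. Palm. Efficient dictionary learning with sparseness-enforcing projections. *Intl. J. of Comp. Vision*, 114:168–194, 2015.

A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.
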